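# Mirror Descent at the Independent-Sampling Rate under Adversarial Activation Orders on Semidefinite Matrix Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much accuracy a first-order method on semidefinite matrix spaces must lose when its agents are not sampled independently. Two problem classes are considered: cooperative minimization of a sum of nonsmooth convex functions, and Cartesian stochastic variational inequalities (CSVIs) whose mapping is a sum of monotone components. The rates of Majlesinasab, Yousefian and Feizollahi (2019) for these problems require either a sweep through all agents or an unbiased sample of the whole mapping in every iteration. We let an adversary choose which single agent responds at each step, subject only to a minimum frequency and a latency $\tau$. We develop a single-loop method with closed-form updates whose normalized error on $n\times n$ matrices after $K$ responses is $O(\sqrt{\log n/K}+\tau\log n/K)$. The leading term is that of independent sampling, and no smoothness is assumed. In cyclic order, an average of $m$ functions is minimized to accuracy $\epsilon$ with $O((\epsilon^{-2}+m\epsilon^{-1})\log n)$ subgradients, in place of $O(m\epsilon^{-2}\log n)$. Under Markovian activation with a known stationary distribution, the mixing time disappears from the leading term. In high dimension, a lower bound for deterministic methods matches both terms, including their logarithms.

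## 1 Introduction

This paper concerns cooperative and non-cooperative multi-agent problems whose variables are positive semidefinite matrices. In the cooperative problem, $m$ agents seek to solve

$$\underset{X\in\mathcal B_n}{\text{minimize}}\ \ f(X)\triangleq\sum_{i=1}^m f_i(X),\qquad \mathcal B_n\triangleq\{X\in\mathbb S_n: X\succeq0,\ \operatorname{tr}X=1\}.\tag{1}$$

The convex function $f_i$ is known only to agent $i$, and its subgradients have spectral norm at most $L_i$. Majlesinasab et al. (2019) proposed an incremental mirror descent method, M-MDIS, that needs no projection subproblem. They bound its error after $T$ sweeps through the agents by $2(\sum_iL_i)\sqrt{(n+1)D(X^*,X_0)/T}$, where $D$ is the von Neumann divergence. The standard analysis of mirror descent avoids the factor $n+1$, so the benchmark to beat is $(\sum_iL_i)\sqrt{\log n/T}$. In that bound, a sweep of $m$ updates is worth only one full subgradient step.

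The same loss appears in vector spaces, in the analysis of Nedić and Bertsekas (2001). Drawing a fresh random permutation for each sweep recovers a factor $m^{1/4}$ (Koren et al. 2022, Liu and Zhou 2025), and independent sampling recovers $m^{1/2}$ (Nemirovski et al. 2009). Woodworth and Srebro (2016) obtain the deterministic rate $1/T$ on a Euclidean ball and prove it optimal, but each of their steps solves a proximal subproblem exactly. When the active agent follows a Markov chain, the bound of Duchi et al. (2012) carries the square root of the mixing time. Methods that store old gradients reduce the effect of the order (Blatt et al. 2007, Even 2023), but they rely on smoothness.

In the non-cooperative problem, player $j=1,\dots,N$ controls a matrix in $\mathcal B_{n_j}$. With $\mathcal X\triangleq\prod_j\mathcal B_{n_j}$, the equilibrium conditions form the variational inequality

$$\langle F(X^*),X-X^*\rangle\ge0\quad\text{for all }X\in\mathcal X,\qquad F=\sum_{i=1}^mF^i,\tag{2}$$

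where each component $F^i$ is monotone and is observed with noise. Accuracy is measured by the gap function

$$G(X)\triangleq\sup_{Z\in\mathcal X}\langle F(Z),X-Z\rangle .$$

It is nonnegative, and its zeros are the weak solutions of (2). These solve (2) when $F$ is continuous. Theorem 2 of Majlesinasab et al. (2019) bounds the expected gap of their A-M-SMD method by $3\sum_jC_j\sqrt{\sum_j\log(n_j+1)/T}$, where $C_j^2$ bounds the second moment of block $j$. Like the bounds of Juditsky et al. (2011), it requires every sample to be conditionally unbiased for the whole mapping $F$.

We remove this requirement. At each step one component is observed, and an adversary may choose it after seeing the current iterate. We ask only that component $i$ be active once per $p_i$ steps on average, with latency $\tau_i$ (Assumption 1). For Problem (1), the error after $K$ steps is at most

$$6\sqrt{\frac{\log n\,\sum_ip_iL_i^2}{K}}+\frac{18\log n\,\sum_i\tau_iL_i}{K}.\tag{3}$$

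Up to a constant, the first term is the bound for stochastic mirror descent when agent $i$ is drawn independently with probability $1/p_i$. The order enters only through the second term. We prove the corresponding bound for Problem (2), deduce a version for Markovian activation, and show that both terms are necessary for deterministic methods. We know of no published bound of this form for nonsmooth problems. Table 1 gives a comparison.

**Table 1.** Error after $K$ component evaluations, up to constants, for one block and an average of $m$ components with unit bounds.

| Reference | Problem | Space | Order | Oracle | Rate |
|---|---|---|---|---|---|
| Nedić and Bertsekas (2001) | finite-sum | Euclidean | cyclic | subgradient | $\sqrt{m/K}$ |
| Woodworth and Srebro (2016) | finite-sum | Euclidean | cyclic | proximal | $m/K$ |
| Koren et al. (2022) | finite-sum | Euclidean | reshuffled | subgradient | $m^{1/4}/\sqrt K$ |
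| Duchi et al. (2012), entropy setup | finite-sum | matrix | Markov | subgradient | $\sqrt{t_{\rm mix}\log n/K}$ |
| M-MDIS | finite-sum | matrix | cyclic | subgradient | $\sqrt{mn\log n/K}$ |
| A-M-SMD | CSVI | matrix | full sweeps | noisy value | $\sqrt{m\log n/K}$ |
| A-M-SMD | CSVI | matrix | independent | noisy value | $\sqrt{\log n/K}$ |
| **This paper** | both | matrix | cyclic | subgradient or noisy value | $\sqrt{\log n/K}+m\log n/K$ |
| **This paper** | both | matrix | adversarial, $p_i=m$, $\tau_i=\tau$ | subgradient or noisy value | $\sqrt{\log n/K}+\tau\log n/K$ |

**Remark 1.** Our method adds to the regret a trace-norm penalty, which forces all agents to be queried at nearly the same point on average. The main difficulty is to smooth this penalty without a polynomial loss in $n$. We do so by evaluating the quantum entropy at complex matrices. Several ingredients have precedents.

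- Bounding an imaginary part by the entropy of a positive real part is the idea behind the $L\log L$ inequality for conjugate functions (Zygmund 1959, Chapter VII). Related operator inequalities appear in Gohberg and Krein (1970).
- Coupling a dual regularizer to the primal point is the idea of area convexity (Sherman 2017, Jambulapati and Tian 2023).
- Storing one majorizing model per agent follows Mairal (2015), and the outer scheme is dual averaging (Nesterov 2009).

Section 2 describes source problems, and Section 3 develops the matrix inequalities. Sections 4 and 5 treat Problems (1) and (2). Section 6 proves the lower bound, and Section 7 concludes. Two auxiliary proofs are in the Appendix.

**Notation.** $\mathbb S_n$ is the space of real symmetric $n\times n$ matrices, with $n\ge2$ and $\langle A,B\rangle=\operatorname{tr}(AB)$. On product spaces, inner products are summed over blocks. The spectral, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_F$. The imaginary unit is $\mathbf i$, and $Z^\dagger$ is the conjugate transpose. A mapping $F$ is monotone if $\langle F(X)-F(Z),X-Z\rangle\ge0$ for all $X,Z$. All proofs remain valid with Hermitian matrices in place of $\mathbb S_n$.

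## 2 Motivation and Source Problems

(a) *Robust estimation with intermittent sensors.* Sensor $i$ holds a normalized sample covariance $\widehat S_i$. A robust aggregate is the trace-norm median, which solves (1) with the nonsmooth functions $f_i(X)=\|X-\widehat S_i\|_{\rm tr}$. Sensors that sleep to save energy respond in bursts and at different frequencies, so the method cannot sample them at will.

(b) *Network games.* Suppose each edge of a graph carries a Lipschitz convex-concave zero-sum game between its endpoints, and each player uses one matrix on all its edges. Every edge contributes a monotone component to (2). The order of the components is the order in which the pairs happen to meet.

(c) *Wireless links with correlated fading.* A transmitter and a jammer choose covariances $X_1$ and $X_2$. In channel state $i$, the throughput is

$$\log\det(I+H_iX_1H_i^\dagger+\tilde H_iX_2\tilde H_i^\dagger)-\log\det(I+\tilde H_iX_2\tilde H_i^\dagger).$$

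It is concave in $X_1$ and convex in $X_2$ (Diggavi and Cover 2001), so the game for the mean throughput has the form (2). If the state follows a Markov chain, the feedback is generally conditionally biased for $F$.

## 3 Preliminaries

Write $\mathcal B=\mathcal B_n$, and let $\mathcal B^\circ$ be the set of its positive definite elements. The quantum entropy is $\omega(X)=\operatorname{tr}(X\log X-X)$. Its Bregman divergence on $\mathcal B^\circ$ is $D(X,U)=\langle X,\log X-\log U\rangle$. Define

$$h(X)\triangleq D(X,I/n),\qquad \Psi(Y)\triangleq\log\operatorname{tr}e^Y,\qquad \Pi(Y)\triangleq e^Y/\operatorname{tr}e^Y .$$

The following facts are standard (Carlen 2010, Nesterov 2007).

**Lemma 1.** *On $\mathcal B^\circ$, $D$ is convex in each argument, $D(X,U)\ge\frac12\|X-U\|_{\rm tr}^2$, and $0\le h\le\log n$. For $Y,H\in\mathbb S_n$,*

$$\Psi(Y+H)\le\Psi(Y)+\langle H,\Pi(Y)\rangle+\tfrac12\|H\|^2 .$$

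We now extend $\omega$ to complex matrices. If $Z$ has no eigenvalue in $(-\infty,0]$, its principal logarithm is

$$\log Z=\int_0^\infty\big[(1+s)^{-1}I-(Z+sI)^{-1}\big]\,ds.\tag{4}$$

For $U\in\mathcal B^\circ$ and $E\in\mathbb S_n$, the eigenvalues of $U+\mathbf iE$ have positive real parts. We may therefore write $\log(U+\mathbf iE)=A+\mathbf i\Lambda$ with $A,\Lambda\in\mathbb S_n$, and define

$$\varphi(U,E)\triangleq-\operatorname{Re}\omega(U+\mathbf iE),\qquad\chi(U,E)\triangleq\operatorname{Im}\omega(U+\mathbf iE).$$

The next lemma shows that $\varphi$ can stand in for $\|E\|_{\rm tr}$ and that the entropy controls its curvature.

**Lemma 2 (Entropy at complex matrices).** *Let $X,U\in\mathcal B^\circ$, $E\in\mathbb S_n$ and $A+\mathbf i\Lambda=\log(U+\mathbf iE)$.*

*(a) For every real $\theta$,*

$$\big|\varphi(X,E+\theta(X-U))-\varphi(U,E)-\langle\theta\Lambda-A,X-U\rangle\big|\le(1+\theta^2)D(X,U),\tag{5}$$

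$$\big|\chi(X,E)-\chi(U,E)-\langle\Lambda,X-U\rangle\big|\le D(X,U).\tag{6}$$

*(b) $\|\Lambda\|\le\pi/2$.*

*(c) $\varphi(X,E)\ge\|E\|_{\rm tr}-h(X)$.*

*Proof.* (a) Put $H=X-U$ and $\zeta=1+\mathbf i\theta$. For $t\in[0,1]$, let $X_t=U+tH$, $E_t=E+t\theta H$ and $Z_t=X_t+\mathbf iE_t$. Then $\frac d{dt}\omega(Z_t)=\zeta\operatorname{tr}(H\log Z_t)$, and (4) gives

$$\frac{d^2}{dt^2}\omega(Z_t)=\zeta^2\int_0^\infty\operatorname{tr}\big[(H(Z_t+sI)^{-1})^2\big]\,ds .$$

Let $R=(X_t+sI)^{-1/2}$ and $V=(I+\mathbf iRE_tR)^{-1}$. Then $(Z_t+sI)^{-1}=RVR$ and $\|V\|\le1$. The integrand thus has modulus at most

$$\|RHRV\|_F^2\le\|RHR\|_F^2=\operatorname{tr}\big[(H(X_t+sI)^{-1})^2\big].$$

Hence $|\frac{d^2}{dt^2}\omega(Z_t)|\le(1+\theta^2)\frac{d^2}{dt^2}\omega(X_t)$. Integrating against $1-t$ yields

$$\big|\omega(Z_1)-\omega(Z_0)-\zeta\big(\langle A,H\rangle+\mathbf i\langle\Lambda,H\rangle\big)\big|\le(1+\theta^2)D(X,U).$$

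The real part gives (5). The imaginary part with $\theta=0$ gives (6).

(b) For a matrix $V$, write $\operatorname{Im}V=(V-V^\dagger)/(2\mathbf i)$. Take $V=\mathbf i(U+\mathbf iE)$, so that $\operatorname{Im}V=U$. Then

$$\operatorname{Im}\big[-(V+sI)^{-1}\big]=(V+sI)^{-1}U\big((V+sI)^{-1}\big)^\dagger\succeq0 .$$

By (4), $\Lambda+\frac\pi2I=\operatorname{Im}\log V\succeq0$. Replacing $E$ by $-E$ changes the sign of $\Lambda$, which gives the other bound.

(c) Apply (5) with $U=I/n$ and $\theta=0$. Let $e_1,\dots,e_n$ be the eigenvalues of $E$. The corresponding matrix $A$ has eigenvalues $\frac12\log(n^{-2}+e_r^2)$, and

$$\varphi(I/n,E)=1+\sum_re_r\arctan(ne_r)-\langle A,I/n\rangle .$$

Therefore

$$\varphi(X,E)\ge1+\sum_re_r\arctan(ne_r)-\langle A,X\rangle-h(X).$$

For real $e$ we have $e\arctan(ne)\ge\frac\pi2|e|-\frac1n$ and $\log(1+e^2)\le|e|$. The right side is thus at least $\frac\pi2\|E\|_{\rm tr}-\frac12\|E\|-h(X)$. The claim follows because $\frac\pi2-\frac12>1$. ∎

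An agent can recompute its penalty only when it is active. In between, it is represented by the model

$$\sigma_{U,E}(X)\triangleq\varphi(U,E)-\langle A,X-U\rangle+6D(X,U),\qquad A+\mathbf i\Lambda=\log(U+\mathbf iE).$$

The following lemma shows that an old model, with linear corrections, remains an upper bound. It also bounds the cost of replacing that model.

**Lemma 3 (Old and new models).** *Let $U,U',P_1,\dots,P_r\in\mathcal B^\circ$ and $E\in\mathbb S_n$. Let $\theta_1,\dots,\theta_r\ge0$ have sum $\theta\le1$. Put*

$$E(X)=E+\sum_s\theta_s(X-P_s),\qquad E'=E(U'),$$

*and let $A+\mathbf i\Lambda=\log(U+\mathbf iE)$ and $A'+\mathbf i\Lambda'=\log(U'+\mathbf iE')$. Then, for all $X\in\mathcal B^\circ$,*

$$\varphi(X,E(X))\le\sigma_{U,E}(X)+\sum_s\theta_s\langle\Lambda+4\log U-4\log P_s,\,X-P_s\rangle,\tag{7}$$

$$\varphi(X,E(X))\ge\sigma_{U',E'}(X)+\theta\langle\Lambda',X-U'\rangle-8D(X,U').\tag{8}$$

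*Proof.* Since $E(X)=E'+\theta(X-U')$ and $1+\theta^2\le2$, inequality (8) follows from (5) at the base point $(U',E')$.

For (7), fix $X$ and let $P=(1-\theta)X+\sum_s\theta_sP_s\in\mathcal B^\circ$, so that $E(X)=E+X-P$. At the base point $(P,E)$, use (5) with parameter $1$, (5) with parameter $0$, and (6). The linear terms cancel, leaving

$$\varphi(X,E(X))\le\varphi(X,E)+\chi(X,E)-\chi(P,E)+4D(X,P).$$

Expand the first three terms on the right at $(U,E)$, by (5) and (6):

$$\varphi(X,E(X))\le\varphi(U,E)-\langle A,X-U\rangle+\langle\Lambda,X-P\rangle+2D(X,U)+D(P,U)+4D(X,P).$$

Convexity of $D$ in each argument, together with $D\ge0$, gives

$$D(P,U)+4D(X,P)\le(1-\theta)D(X,U)+4\sum_s\theta_s\big[D(P_s,U)+D(X,P_s)\big].$$

The bracket equals $D(X,U)+\langle\log U-\log P_s,X-P_s\rangle$. The total coefficient of $D(X,U)$ is therefore $3+3\theta\le6$. Since $X-P=\sum_s\theta_s(X-P_s)$, we obtain (7). ∎

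## 4 Cooperative multi-agent problems

Let $i_k$ be the agent that is active at step $k$. Our only restriction on the order is a latency-rate condition of the kind used in scheduling (Stiliadis and Varma 1998).

**Assumption 1.** There are known numbers $p_i,\tau_i\ge1$ such that, for every $\ell$, any $\ell$ consecutive steps contain at least $(\ell+1-\tau_i)/p_i$ activations of agent $i$.

The cyclic order satisfies this with $p_i=\tau_i=m$. An arbitrary new permutation in each sweep satisfies it with $p_i=m$ and $\tau_i=2m$. A cyclic order in which each agent stays active for $q$ steps satisfies it with $p_i=m$ and $\tau_i=qm$.

Given $L_1,\dots,L_m\ge0$, not all zero, set

$$L=\sum_iL_i,\quad a=\sum_i\tau_iL_i,\quad v=\sum_ip_iL_i^2,\quad\gamma_k=3\sqrt{\frac{vk}{\log n}},\quad\beta_k=8a+\gamma_k .$$

> **Algorithm 1: Balanced Matrix Mirror Descent (B-M-MD)**
>
> **Initialization.** Set the shared matrices $\Gamma,\Sigma,\Theta$ to zero. For each agent $i$, set the scalar $W_i$ and the matrices $S_i,B_i,J_i$ to zero.
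>
> **General step.** For $k=1,2,\dots$:
>
> (a) Compute
> $$X_k:=\Pi\!\left(\frac{\sum_iL_i(J_i+kB_i)-4L\Theta-\Gamma}{\beta_k+4L}\right).$$
> Then set $\Sigma:=\Sigma+X_k$, $\ \Theta:=\Theta+\log X_k$ and $\overline X_k:=\Sigma/k$.
>
> (b) Agent $i=i_k$ returns a matrix $g_k\in\mathbb S_n$. Set $w_k:=\min\{p_i,\,k-W_i\}$ and
> $$\Gamma:=\Gamma+w_kg_k,\qquad W_i:=W_i+w_k,\qquad S_i:=S_i+w_kX_k .$$
>
> (c) The same agent computes $E:=(S_i-\Sigma+(k-W_i)X_k)/\tau_i$ and $A+\mathbf i\Lambda:=\log(X_k+\mathbf iE)$. It sets
> $$B_i:=\Lambda+4\log X_k,\qquad J_i:=(k-W_i)\Lambda-\tau_i(A+6\log X_k)-kB_i+4\Theta .$$

The sums $\sum_iL_iJ_i$ and $\sum_iL_iB_i$ change in one term per step, so they can be passed along with $\Gamma,\Sigma,\Theta$. A step then costs one matrix exponential, one matrix logarithm and $O(n^2)$ further operations, regardless of $m$.

Let $d_{i,k}$ be the value of $k-W_i$ after step $k$. This is the backlog of agent $i$.

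**Lemma 4.** *Under Assumption 1, $0\le d_{i,k}\le\tau_i-1$ for all $i$ and $k$. Moreover,*

$$\sum_{k=1}^Kw_k^2L_{i_k}^2\le vK,\qquad\sum_{k=1}^K\frac{w_k^2L_{i_k}^2}{\sqrt k}\le2v\sqrt K .\tag{9}$$

*Proof.* We have $d_{i,0}=0$ and $d_{i,k}=\max\{d_{i,k-1}+1-p_i\mathbf 1[i_k=i],\,0\}$. Let $l\le k$ be the last index with $d_{i,l}=0$. Then

$$d_{i,k}=k-l-p_i\,\#\{s\in(l,k]:i_s=i\}\le\tau_i-1 .$$

Write $W_{i,k}=k-d_{i,k}\le k$. At an activation of $i$, we have $w_k^2\le p_iw_k$ and

$$w_k/\sqrt k\le w_k/\sqrt{W_{i,k}}\le2\big(\sqrt{W_{i,k}}-\sqrt{W_{i,k-1}}\big).$$

Summing over the activations of each agent gives (9). ∎

The mismatch between the points seen by agent $i$ and the whole trajectory is

$$M_{i,k}(X)\triangleq\sum_{s=1}^k\big(w_s\mathbf 1[i_s=i]-1\big)(X_s-X).$$

The matrix $E$ in step (c) equals $M_{i,k}(X_k)/\tau_i$. Our central estimate bounds the regret and all the mismatches together.

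**Proposition 1.** *Let Assumption 1 hold for the first $K$ steps, and let $g_1,\dots,g_K\in\mathbb S_n$ be arbitrary. For every $X\in\mathcal B$,*

$$\sum_{k=1}^Kw_k\langle g_k,X_k-X\rangle+\sum_{i=1}^mL_i\|M_{i,K}(X)\|_{\rm tr}\le(18a+\gamma_K)\log n+\sum_{k=1}^K\frac{w_k^2\big(\|g_k\|+\frac\pi2L_{i_k}\big)^2}{2\gamma_k}.\tag{10}$$

*Proof.* By continuity it suffices to consider $X\in\mathcal B^\circ$. Put $X_0=I/n$.

*Step 1: the potential.* Fix $i$ and $k$. Let $l\le k$ be the last activation of $i$, with $l=0$ if there is none. Let $E=M_{i,l}(X_l)/\tau_i$ and $A+\mathbf i\Lambda=\log(X_l+\mathbf iE)$. The definition of the mismatch gives

$$M_{i,k}(X)=\tau_iE+d_{i,l}(X-X_l)+\sum_{s=l+1}^k(X-X_s).\tag{11}$$

Define

$$Q_{i,k}(X)=\tau_i\sigma_{X_l,E}(X)+d_{i,l}\langle\Lambda,X-X_l\rangle+\sum_{s=l+1}^k\langle\Lambda+4\log X_l-4\log X_s,\,X-X_s\rangle,$$

$$R_k(X)=\sum_{s=1}^kw_s\langle g_s,X_s-X\rangle+\sum_iL_iQ_{i,k}(X)-(\beta_k+6a)h(X).$$

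In terms of the matrices stored after step $k$,

$$Q_{i,k}(X)=\text{const}+\langle J_i+kB_i-4\Theta,X\rangle+6\tau_ih(X).\tag{12}$$

This also holds when $l=0$, because multiples of $I$ contribute only constants on $\mathcal B$. Since $\varphi(I/n,0)=1+\log n$, we have $R_0=a(1+\log n)-\beta_0h$. Thus $\sup R_0=a(1+\log n)$.

*Step 2: choosing $X_k$ does not increase the potential.* Using the matrices stored after step $k-1$, put

$$Q^+_{i,k}(X)=Q_{i,k-1}(X)+\langle B_i-4\log X_k,X-X_k\rangle .$$

Let $R_k^+$ be $R_{k-1}$ with each $Q_{i,k-1}$ replaced by $Q_{i,k}^+$ and with $\beta_{k-1}$ replaced by $\beta_k$. By (12), $R_k^+(X)=\text{const}+\langle Y,X\rangle-\beta_kh(X)$, where

$$Y=\sum_iL_i(J_i+kB_i)-4L\Theta-\Gamma-4L\log X_k .$$

By step (a), $Y$ equals $\beta_k\log X_k$ plus a multiple of $I$. Also $R_k^+(X_k)\le R_{k-1}(X_k)$, since the added linear terms vanish at $X_k$ and $\beta_k\ge\beta_{k-1}$. Hence

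$$R_k^+(X)=R_k^+(X_k)-\beta_kD(X,X_k)\le\sup R_{k-1}-\beta_kD(X,X_k).\tag{13}$$

*Step 3: the active agent.* For $i\ne i_k$, we have $Q_{i,k}=Q_{i,k}^+$. For $i=i_k$, let $l<k$ be its previous activation, or $0$, with $E$ as in Step 1. Apply Lemma 3 with $U=X_l$ and $U'=X_k$. Give the point $X_l$ weight $d_{i,l}/\tau_i$, and give each of $X_{l+1},\dots,X_k$ weight $1/\tau_i$. By Lemma 4, the total weight is

$$\theta=\frac{d_{i,k-1}+1}{\tau_i}=\frac{d_{i,k}+w_k}{\tau_i}\le1 .$$

For this $l$, identity (11) still holds at $X=X_k$, because the $k$th term of the mismatch vanishes there. So $E'$ and $\Lambda'$ are the matrices computed in step (c). Combining (7) and (8) and multiplying by $\tau_i$ gives

$$Q_{i,k}(X)\le Q_{i,k}^+(X)+w_k\langle\Lambda',X_k-X\rangle+8\tau_iD(X,X_k).$$

Since $\beta_k-8\tau_iL_i\ge\gamma_k$, it follows from (13) that

$$R_k(X)\le\sup R_{k-1}+w_k\langle g_k+L_i\Lambda',X_k-X\rangle-\gamma_kD(X,X_k).$$

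Lemmas 1 and 2(b) now give

$$\sup R_k\le\sup R_{k-1}+\frac{w_k^2(\|g_k\|+\frac\pi2L_{i_k})^2}{2\gamma_k}.\tag{14}$$

*Step 4: conclusion.* By (11), (7) and Lemma 2(c),

$$Q_{i,K}(X)\ge\tau_i\varphi\big(X,M_{i,K}(X)/\tau_i\big)\ge\|M_{i,K}(X)\|_{\rm tr}-\tau_ih(X).$$

The left side of (10) is therefore at most $R_K(X)+(\beta_K+7a)\log n$. Sum (14) over $k$, and use $a(1+\log n)+15a\log n\le18a\log n$, which holds for $n\ge2$. ∎

We now apply this estimate to Problem (1).

**Assumption 2.** Each $f_i$ is convex on $\mathcal B$. At every $X\in\mathcal B$, its oracle returns a subgradient $\tilde\nabla f_i(X)$ with $\|\tilde\nabla f_i(X)\|\le L_i$, where $L_i>0$.

**Theorem 1 (Rate for finite sums).** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with $g_k=\tilde\nabla f_{i_k}(X_k)$. Then $f(\overline X_K)-f^*$ is at most (3) for every $K\ge1$.*

*Proof.* Assumption 2 makes $f_i$ Lipschitz in the trace norm with constant $L_i$. Let $X^*$ be optimal, and put

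$$V_i=\frac1K\Big(\sum_{k\le K:\,i_k=i}w_kX_k+d_{i,K}X^*\Big)\in\mathcal B .$$

Then $K(V_i-\overline X_K)=M_{i,K}(X^*)$. By convexity and the Lipschitz property,

$$\sum_{k\le K:\,i_k=i}w_k\langle g_k,X_k-X^*\rangle\ge K\big(f_i(V_i)-f_i(X^*)\big)\ge K\big(f_i(\overline X_K)-f_i(X^*)\big)-L_i\|M_{i,K}(X^*)\|_{\rm tr}.$$

Summing over $i$ shows that $K(f(\overline X_K)-f^*)$ is at most the left side of (10) at $X^*$. By (9) and $(1+\pi/2)^2\le9$, the last sum in (10) is at most $3\sqrt{vK\log n}$. Finally, $\gamma_K\log n=3\sqrt{vK\log n}$. ∎

**Corollary 1.** *In the cyclic order used by M-MDIS, after $T$ sweeps,*

$$f(\overline X_{mT})-f^*\le6\sqrt{\frac{\log n\,\sum_iL_i^2}{T}}+\frac{18\log n\,\sum_iL_i}{T}.$$

*Proof.* Take $p_i=\tau_i=m$ and $K=mT$ in Theorem 1. ∎

For equal constants, the coefficient of $1/\sqrt T$ is smaller than in the benchmark by a factor of order $\sqrt m$. Until $T$ reaches the order of $m\log n$, the bound decreases as $1/T$, although the functions are nonsmooth.

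## 5 Stochastic non-cooperative Nash games

We turn to Problem (2). At step $k$, the oracle returns a noisy value $g_k=(g_{k,1},\dots,g_{k,N})$ of $F^{i_k}(X_k)$. Let $\mathcal F_k$ be the history just before $g_k$ is drawn. It includes $X_k$ and $i_k$, so the order may depend on all earlier noise.

**Assumption 3.** There are constants $C_{ij}\ge0$, with $\sum_iC_{ij}>0$ for each $j$, such that:

(a) each $F^i$ is monotone, and its $j$th block satisfies $\|F^i_j(X)\|\le C_{ij}$ on $\mathcal X$;

(b) $\mathbb E[\|g_{k,j}\|^2\mid\mathcal F_k]\le C_{i_kj}^2$;

(c) $\mathbb E[g_k\mid\mathcal F_k]=F^{i_k}(X_k)$.

Part (c) centers the sample at the active component, which may be far from any multiple of $F$. No continuity is assumed.

> **Algorithm 2: Balanced Matrix Stochastic Mirror Descent (B-M-SMD)**
>
> Each player $j$ runs Algorithm 1 on $\mathcal B_{n_j}$ with $L_i=C_{ij}$. At step $k$, the players' iterates form $X_k=(X_{k,1},\dots,X_{k,N})$, and player $j$ receives $i_k$ and $g_{k,j}$. The output is $\overline X_K=\frac1K\sum_{k\le K}X_k$.

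The weights $w_k$ depend only on the order, so they are the same for all players. No player needs another player's iterates.

### 5.1 Convergence and Rate Analysis

**Theorem 2 (Rate for CSVIs).** *Let Assumption 1 hold almost surely, and let Assumption 3 hold. For every $K\ge1$, Algorithm 2 satisfies*

$$\mathbb E[G(\overline X_K)]\le\sum_{j=1}^N\left(9\sqrt{\frac{\log n_j\,\sum_ip_iC_{ij}^2}{K}}+\frac{18\log n_j\,\sum_i\tau_iC_{ij}}{K}\right).\tag{15}$$

*Moreover, $G(\overline X_K)\to0$ almost surely.*

*Proof.* Fix $Z\in\mathcal X$, and let $M_{i,K,j}(Z_j)$ be the $j$th block of $M_{i,K}(Z)$. By the definition of the mismatch and Assumption 3(a),

$$\begin{aligned}K\langle F(Z),\overline X_K-Z\rangle&=\sum_kw_k\langle F^{i_k}(Z),X_k-Z\rangle-\sum_i\langle F^i(Z),M_{i,K}(Z)\rangle\\&\le\sum_kw_k\langle F^{i_k}(X_k),X_k-Z\rangle+\sum_{i,j}C_{ij}\|M_{i,K,j}(Z_j)\|_{\rm tr}.\end{aligned}$$

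Put $\Delta_k=w_k(g_k-F^{i_k}(X_k))$. These are martingale differences, because $w_k$ is $\mathcal F_k$-measurable. Let $\rho_{K,j}$ be the right side of (10) for player $j$. Apply Proposition 1 in each block and take the supremum over $Z$:

$$K\,G(\overline X_K)\le\sum_j\rho_{K,j}-\sum_{k\le K}\langle\Delta_k,X_k\rangle+\sum_j\lambda_{\max}\Big(\sum_{k\le K}\Delta_{k,j}\Big).\tag{16}$$

Write $a_j=\sum_i\tau_iC_{ij}$ and $v_j=\sum_ip_iC_{ij}^2$. Assumption 3(b) gives $\mathbb E[(\|g_{k,j}\|+\frac\pi2C_{i_kj})^2\mid\mathcal F_k]\le9C_{i_kj}^2$. So, by (9),

$$\mathbb E[\rho_{K,j}]\le18a_j\log n_j+6\sqrt{v_jK\log n_j}.$$

The middle term of (16) has mean zero. For the last term, (9) gives $\sum_k\mathbb E\|\Delta_{k,j}\|^2\le4v_jK$. Applying the last inequality of Lemma 1 successively, we get for every $\eta>0$

$$\mathbb E\,\lambda_{\max}\Big(\sum_k\Delta_{k,j}\Big)\le\frac1\eta\,\mathbb E\,\Psi\Big(\eta\sum_k\Delta_{k,j}\Big)\le\frac{\log n_j}\eta+2\eta v_jK .$$

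The minimum over $\eta$ is $\sqrt{8v_jK\log n_j}$. Since $6+\sqrt8<9$, this proves (15).

For the last claim, the $k$th random summand of $\rho_{K,j}$ is nonnegative and has mean $O(k^{-1/2})$. These summands divided by $k$ are therefore almost surely summable, and Kronecker's lemma gives $\rho_{K,j}/K\to0$. The two martingales in (16) have increments with bounded second moments, so they are $o(K)$ almost surely. ∎

**Remark 2.** The case $m=p_1=\tau_1=1$ is the setting of Theorem 2 of Majlesinasab et al. (2019). For $K\ge\max_j\log n_j$, (15) is then at most $27\sum_jC_{1j}\sqrt{\log n_j/K}$. This saves a factor of order $\sqrt N$ for equal blocks, a saving already available from the block weighting of Nemirovski et al. (2009). The new content of Theorem 2 lies in the case $m>1$, where no sample need be unbiased for $F$.

### 5.2 Markovian Activation

Let $i_0,i_1,\dots$ be an irreducible Markov chain on $\{1,\dots,m\}$ with stationary distribution $\mu$. Let $H$ bound the expected time to reach any state from any state, including return times. The proof of the next lemma is in the Appendix.

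**Lemma 5.** *With probability at least $1-1/K$, the first $K$ steps satisfy Assumption 1 with $p_i=2/\mu_i$ and $\tau_i=2H\log(2mK^2)$.*

If $F$ is the stationary mean of state-dependent mappings with bounds $C_j$, then its components have constants $C_{ij}=\mu_iC_j$.

**Corollary 2.** *Suppose Assumption 3 holds with $C_{ij}=\mu_iC_j$, conditionally on the trajectory of the chain. With the parameters of Lemma 5,*

$$\mathbb E[G(\overline X_K)]\le\sum_{j=1}^NC_j\left(13\sqrt{\frac{\log n_j}K}+\frac{36H\log(2mK^2)\log n_j+2}{K}\right).$$

*Proof.* Condition on the chain. On the event of Lemma 5, apply (15), whose proof uses only the first $K$ steps. Here $\sum_ip_iC_{ij}^2=2C_j^2$ and $9\sqrt2<13$. Off that event, use $G\le2\sum_jC_j$. ∎

The leading term does not depend on the chain. Unlike Duchi et al. (2012), whose mixing-time factor is unavoidable in their more general model, we use a finite observed state and a known stationary distribution.

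## 6 Lower Bounds

Consider a deterministic method that makes $K$ oracle calls and then outputs $\widehat X\in\mathcal X$. Each call names an agent $i$ and a point $X$. It returns $f_i(X)$ and a subgradient $F^i(X)$, without noise. The method chooses the agents adaptively, but may switch agents only after every $q$th call. For $q=1$ this is no restriction.

The following inclusion is known for random sign polytopes (Giannopoulos and Hartzoulaki 2002). The Appendix gives a proof with the constants we need.

**Lemma 6.** *If $(8K)^4\le n\le e^K$, there is a $(K+1)\times n$ sign matrix whose columns have convex hull containing $[-\epsilon,\epsilon]^{K+1}$, for some $\epsilon\ge\frac1{26}\sqrt{\log n/K}$.*

**Theorem 3.** *Let $m\ge2$ and $q\ge1$. Let $C_j>0$ and $(8K)^4\le n_j\le e^{K/(qm)}$ for all $j$. For every such method, there are convex functions $f_1,\dots,f_m$ on $\mathcal X$, with subgradient mappings satisfying $\|F^i_j\|\le C_j$, for which*

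$$f(\widehat X)-f^*\ge G(\widehat X)\ge\frac1{144}\sum_{j=1}^NmC_j\left(\sqrt{\frac{\log n_j}K}+\frac{qm\log n_j}K\right).$$

Up to an absolute constant, this is (15) with $C_{ij}=C_j$, $p_i=m$ and $\tau_i=qm$.

*Proof.* The first inequality follows from convexity. For any $X^*\in\mathcal X$ and $Z=(\widehat X+X^*)/2$, we also have

$$G(\widehat X)\ge\langle F(Z),\widehat X-Z\rangle=\langle F(Z),Z-X^*\rangle\ge f(Z)-f(X^*).\tag{17}$$

First take $N=1$ and $C_1=1$. We give one construction for each term. Both depend only on the diagonal $x$ of $X$, which is a probability vector.

*The latency term.* As in Woodworth and Srebro (2016), we hide new terms in agents that are not being queried. The terms are built by a vertex argument in the style of Beck and Fiala (1981).

Divide the calls into consecutive segments of length $q\lceil m/2\rceil$, the last possibly shorter. Their number $R$ is at most $\min\{K,3K/(qm)\}$. In each segment at least $\lfloor m/2\rfloor\ge m/3$ agents are idle. Count the output $\hat x$ as a point of segment $R$, and put

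$$b=\frac{qm\log n}{12K}\le\frac1{12}.$$

Start with $z_0=\mathbf 1\in\mathbb R^n$ and $u_0=0$. Let $\mathcal S_r$ denote the set of coordinates at which $z_r$ equals $1$. At the end of segment $r$, consider the polytope of vectors $u$ such that

$$0\le u\le z_{r-1},\qquad\langle u,x\rangle=b\langle z_{r-1},x\rangle .$$

The equality is imposed for every point $x$ of segments $1,\dots,r$ and for the indicator vector of $\mathcal S_{r-1}$. This polytope contains $bz_{r-1}$. Let $u_r$ be one of its vertices, and set

$$z_r=z_{r-1}-u_r,\qquad c_r=u_r-(1-b)u_{r-1}.$$

Define

$$f_i(X)=\sum_{r:\ i\text{ idle in segment }r}\max\{\langle c_r,x\rangle,0\}.$$

Let $F^i(X)$ be the diagonal matrix formed from the sum of those $c_r$ whose terms are strictly positive. Since $u_r\ge0$ and $\sum_ru_r\le\mathbf 1$, we have $\|F^i\|\le1$.

If $x$ belongs to a segment before $r$, then

$$\langle u_r,x\rangle=b\langle z_{r-1},x\rangle=b(1-b)\langle z_{r-2},x\rangle=(1-b)\langle u_{r-1},x\rangle,$$

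so $\langle c_r,x\rangle=0$. An agent queried in segment $r$ does not hold term $r$. Every answer in segment $r$ is therefore determined by the earlier segments, and the construction is consistent.

The polytope has at most $K+2$ equality constraints, so at most $K+2$ coordinates of a vertex lie strictly between their bounds. In addition, at most $b|\mathcal S_{r-1}|$ coordinates in $\mathcal S_{r-1}$ have $u_r=1$. Thus $|\mathcal S_r|\ge(1-b)|\mathcal S_{r-1}|-(K+2)$, and

$$|\mathcal S_R|\ge ne^{-2bR}-R(K+2)\ge\sqrt n-K(K+2)>0 .$$

Let $X^*$ be the diagonal matrix with all its mass on one coordinate of $\mathcal S_R$. Then $\langle c_r,x^*\rangle=0$ for all $r$. On the other hand,

$$\sum_r\langle c_r,\hat x\rangle=\langle u_R+b(\mathbf 1-z_{R-1}),\hat x\rangle=b .$$

Each term is held by at least $m/3$ agents, so (17) gives

$$G(\widehat X)\ge\frac{mb}6=\frac m{72}\cdot\frac{qm\log n}K .$$

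*The square-root term.* We use the resisting oracle of Nemirovski and Yudin (1983) with the matrix of Lemma 6. Let $x_1,\dots,x_K$ be the query points, and put $x_{K+1}=\hat x$. At step $k$, choose $c_k$ to maximize $\langle c_k,x_k\rangle$ among the unused rows and their negatives. For all $i$, set

$$f_i(X)=\max_{k\le K+1}\langle c_k,x\rangle,$$

and let the first maximizing index supply the subgradient. At $x_k$ that index is at most $k$, so the answers are consistent. We have $\langle c_{K+1},\hat x\rangle\ge0$. By Lemma 6, some probability vector $x^*$ satisfies $\langle c_k,x^*\rangle=-\epsilon$ for all $k$. Hence (17) gives

$$G(\widehat X)\ge\frac{m\epsilon}2\ge\frac m{52}\sqrt{\frac{\log n}K}.$$

The larger of the two bounds is at least their mean, which proves the theorem for $N=1$. Both constructions work against arbitrary adaptive queries. For general $N$, run the better one in each block, multiply it by $C_j$, and add the functions. The gap of this separable problem is the sum of the gaps of its blocks. ∎

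**Remark 3.** Take $N=q=1$. For small $\epsilon$ and for $n$ at least a fixed polynomial in $m/\epsilon$, Corollary 1 and Theorem 3 determine the deterministic complexity of minimizing an average of $m$ convex functions with unit subgradient bounds over $\mathcal B_n$. It is

$$\Theta\big((\epsilon^{-2}+m\epsilon^{-1})\log n\big).$$

**Remark 4.** The latency bound persists if a call returns an exact minimizer of $f_i+\psi$, for a continuous function $\psi$ chosen by the method. The oracle answers with a minimizer for the terms built so far and records it as the query point. All later terms are nonnegative and vanish there, so it remains a minimizer. Passing from a Euclidean ball to the entropy setup usually multiplies a nonsmooth rate by $\sqrt{\log n}$. That rule fails here: the Euclidean proximal rate $m/K$ becomes at least a constant times $m\log n/K$.

## 7 Concluding Remarks

We have shown that nonsmooth finite sums and monotone CSVIs on semidefinite matrix spaces can be solved at the rate of independent sampling under adversarial activation. The price is an additive term proportional to the latency, and each step remains in closed form.

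The method needs the constants $p_i,\tau_i$ and the bounds on the components, and it stores three matrices per agent and block. Each component, and not only their sum, must be convex or monotone. The lower bound covers deterministic methods, equal constants across agents, and dimension at least polynomial in $K$. The analysis assumes exact matrix functions, and we have not tested the method numerically.

## References

Beck, J., T. Fiala. 1981. "Integer-making" theorems. *Discrete Applied Mathematics* **3** 1–8.

Blatt, D., A. O. Hero, H. Gauchman. 2007. A convergent incremental gradient method with a constant step size. *SIAM Journal on Optimization* **18** 29–51.

Carlen, E. 2010. Trace inequalities and quantum entropy: an introductory course. *Contemporary Mathematics* **529** 73–140.

Diggavi, S. N., T. M. Cover. 2001. The worst additive noise under a covariance constraint. *IEEE Transactions on Information Theory* **47** 3072–3081.

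Duchi, J. C., A. Agarwal, M. Johansson, M. I. Jordan. 2012. Ergodic mirror descent. *SIAM Journal on Optimization* **22** 1549–1578.

Even, M. 2023. Stochastic gradient descent under Markovian sampling schemes. *International Conference on Machine Learning*.

Giannopoulos, A., M. Hartzoulaki. 2002. Random spaces generated by vertices of the cube. *Discrete & Computational Geometry* **28** 255–273.

Gohberg, I. C., M. G. Krein. 1970. *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Jambulapati, A., K. Tian. 2023. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.

Juditsky, A., A. Nemirovski, C. Tauvel. 2011. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems* **1** 17–58.

Koren, T., R. Livni, Y. Mansour, U. Sherman. 2022. Benign underfitting of stochastic gradient descent. arXiv:2202.13361.

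Liu, Z., Z. Zhou. 2025. Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. arXiv:2505.23056.

Mairal, J. 2015. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization* **25** 829–855.

Majlesinasab, N., F. Yousefian, M. J. Feizollahi. 2019. First-order methods with convergence rates for multi-agent systems on semidefinite matrix spaces. arXiv:1902.05900.

Nedić, A., D. P. Bertsekas. 2001. Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization* **12** 109–138.

Nemirovski, A., A. Juditsky, G. Lan, A. Shapiro. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* **19** 1574–1609.

Nemirovski, A., D. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

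Nesterov, Y. 2007. Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming* **110** 245–259.

Nesterov, Y. 2009. Primal-dual subgradient methods for convex problems. *Mathematical Programming* **120** 221–259.

Sherman, J. 2017. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *ACM Symposium on Theory of Computing*.

Stiliadis, D., A. Varma. 1998. Latency-rate servers: a general model for analysis of traffic scheduling algorithms. *IEEE/ACM Transactions on Networking* **6** 611–624.

Woodworth, B., N. Srebro. 2016. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.

Zygmund, A. 1959. *Trigonometric Series*, 2nd ed. Cambridge University Press.

## Appendix

*Proof of Lemma 5.* Fix a state $i$. Let $\nu$ be the first positive time at which the chain is in $i$, and let $\lambda=1/(2H)$. We first bound exponential moments by Khasminskii's argument. For an integer $r\ge1$, put $\nu_r=\min\{\nu,r\}$ and $\kappa_r=\max_y\mathbb E_y[e^{\lambda\nu_r}]$, where $y$ ranges over starting states. We have

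$$e^{\lambda\nu_r}-1\le\lambda\sum_{s=0}^{\nu_r-1}e^{\lambda(\nu_r-s)}.$$

By the Markov property, $\mathbb E_y[e^{\lambda\nu_r}]\le1+\lambda\kappa_r\mathbb E_y[\nu]$. Maximizing over $y$ gives $\kappa_r\le2$. Letting $r\to\infty$ and using $\mathbb E_i[\nu]=1/\mu_i$, we obtain

$$\mathbb E_y[e^{\lambda\nu}]\le2,\qquad\mathbb E_i[e^{\lambda\nu}]\le1+2\lambda/\mu_i\le e^{\lambda p_i}.$$

Fix $0\le l<K$, and let $l+t_1<l+t_2<\cdots$ be the visits to $i$ after time $l$. The sequence $\exp(\lambda(t_u-(u-1)p_i))$, $u\ge1$, is a nonnegative supermartingale with initial mean at most $2$. By Ville's maximal inequality,

$$t_u\le\tau_i+(u-1)p_i\quad\text{for all }u,$$

except with probability $2e^{-\lambda\tau_i}=1/(mK^2)$. If steps $l+1,\dots,l+\ell$ contain exactly $u-1$ visits, then $\ell+1\le t_u$, so $u-1\ge(\ell+1-\tau_i)/p_i$. A union bound over $i$ and $l$ completes the proof. ∎

*Proof of Lemma 6.* Let $r=\lfloor(\log n)/5\rfloor$, so that $r\ge1$ and $(\log n)/10\le r\le K$. Put $\epsilon=\frac18\sqrt{r/K}$, which is at least $\frac1{26}\sqrt{\log n/K}$. Split the $K+1$ coordinates into $r$ groups of size at most $4K/r$.

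Fix $y\in\mathbb R^{K+1}$ with $\|y\|_1=1$, and let $c$ be a uniformly random sign vector. For each group $\mathcal I$, the sum $\langle c_{\mathcal I},y_{\mathcal I}\rangle$ is symmetric, has variance $\|y_{\mathcal I}\|_2^2$, and has fourth moment at most $3\|y_{\mathcal I}\|_2^4$. By the Paley–Zygmund inequality, with probability at least $3/32$,

$$\langle c_{\mathcal I},y_{\mathcal I}\rangle\ge\tfrac12\|y_{\mathcal I}\|_2\ge2\epsilon\|y_{\mathcal I}\|_1 .$$

The groups are independent, so $\langle c,y\rangle\ge2\epsilon$ with probability at least $(3/32)^r\ge n^{-1/2}$.

Now draw $n$ independent columns. The $\ell_1$ unit sphere has an $\epsilon$-net in the $\ell_1$ norm of size at most $(3/\epsilon)^{K+1}\le(24\sqrt K)^{2K}$. The probability that some net point has inner product below $2\epsilon$ with every column is at most $(24\sqrt K)^{2K}e^{-\sqrt n}$. This is less than $1$, because $\sqrt n\ge64K^2$.

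Some choice of columns therefore satisfies $\max_c\langle c,y\rangle\ge\epsilon\|y\|_1$ for every $y$. The two sides are the support functions of the convex hull and of the cube, so the inclusion follows. ∎
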